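\documentclass{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\il}{il}

\title{Two-Variance PAC-Bayes Iterated Logarithm Bounds\\ for Martingale Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound mixtures of martingales at all times and for all mixing distributions, charging the confidence level and the iterated logarithm to the variance of the mixture itself. Earlier PAC-Bayes Bernstein bounds charge them to the average of the individual variances, which can be arbitrarily larger. For bounded increments, matching lower bounds show that the leading term is optimal, constant included. A self-normalized version needs only square integrability.
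\end{abstract}

\section{Introduction}

A martingale fluctuates on the scale set by its conditional variance, inflated by an iterated logarithm if it is watched at all times. Sequential learning problems often involve a whole family of dependent martingales, averaged under a distribution chosen after the data are seen. Seldin et al.\ \cite{SLCSA12} bounded such mixtures at a fixed time, at the price of a divergence from a prior. Balsubramani \cite{B15} gave a time-uniform version with an iterated-logarithm rate, and general methods for time-uniform PAC-Bayes bounds have followed \cite{CWR23,HG23}.

These results measure scale by the \emph{average of the variances}. For a fixed mixture, however, the law of the iterated logarithm (LIL) involves the \emph{variance of the average}. This is never larger, and it is much smaller when averaging cancels noise.

We show that the benefit of this cancellation survives when the mixture depends on the data. Only the divergence has to be charged to the larger variance, and we determine the exact first-order tradeoff between the two.

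\subsection{Preliminaries}

Let $\{M_t(h)\}_{h\in\cH}$ be square-integrable martingales on $(\Omega,\cF,\{\cF_t\}_{t\ge0},P)$, with $M_0(h)=0$ and increments $\xi_t(h)=M_t(h)-M_{t-1}(h)$. They may depend on one another in any way. For measurability, assume that $(\Omega,\cF)$ is standard Borel, that $\cH$ has a countably generated $\sigma$-algebra, and that $M_t$ is measurable for the product of this $\sigma$-algebra and $\cF_t$. We write $\E_{t-1}$ for integration against a regular conditional distribution given $\cF_{t-1}$, and $\E_\rho$ for integration over $h\sim\rho$.

The conditional covariance kernel is $C_t(h,h')=\sum_{s\le t}\E_{s-1}[\xi_s(h)\xi_s(h')]$. Fix a prior $\pi$ on $\cH$. For a time $t$ and a distribution $\rho$ on $\cH$, put
\[
M=\E_\rho[M_t(h)],\quad V=\E_\rho[C_t(h,h)],\quad Q=\E_{\rho\otimes\rho}[C_t(h,h')],\quad D=V-Q,\quad K=\KL(\rho\|\pi),
\]
suppressing the dependence on $(t,\rho)$. Thus $V$ is the average of the variances and $Q$ is the variance of the average. The remainder $D\ge0$ measures disagreement within the mixture, like the ambiguity of an ensemble \cite{KV94}.

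Our bound is expressed through the function
\begin{align}
\Gamma(Q,D,K,L)&:=\inf_{0<\eta\le\lambda}\Big\{\frac{\lambda Q}{2}+\frac L\lambda+\frac{\eta D}{2}+\frac K\eta\Big\}\label{eq:inf}\\
&\phantom{:}=\max_{0\le k\le K}\Big\{\sqrt{2Q(L+k)}+\sqrt{2D(K-k)}\Big\}\label{eq:max}\\
&\phantom{:}=\begin{cases}\sqrt{2QL}+\sqrt{2DK}&\text{if }QK\le DL,\\ \sqrt{2V(K+L)}&\text{otherwise.}\end{cases}\notag
\end{align}
To check these equalities, note that $K/\eta\ge k/\lambda+(K-k)/\eta$, so \eqref{eq:inf} is at least \eqref{eq:max} by the AM--GM inequality. If $QK\le DL$, the two meet at $k=0$, $\lambda=\sqrt{2L/Q}$, $\eta=\sqrt{2K/D}$, with limits taken when an argument vanishes. Otherwise they meet at $k=(QK-DL)/V$ and $\lambda=\eta=\sqrt{2(K+L)/V}$. By \eqref{eq:max} and Cauchy--Schwarz,
\begin{equation}\label{eq:simple}
\Gamma(Q,D,K,L)\le\min\Big\{\sqrt{2V(K+L)},\ \sqrt{2VK}+\sqrt{2QL}\Big\}.
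\end{equation}

Finally, let $\bar Q=\max(Q,1)$ and $\bar V=\max(V,1)$. For $x\ge1$ let
\[
\il(x)=\ln(6+\ln x)+2\ln\ln(6+\ln x),
\]
so that $\il(x)\sim\ln\ln x$ as $x\to\infty$. Here is the main result.

\begin{thm}[Two-Variance PAC-Bayes LIL Concentration]\label{thm:main}
Fix $\delta\in(0,1)$ and $\eps\in(0,1]$.

(a) Suppose $|\xi_t(h)|\le1$ for all $t$ and $h$. With probability at least $1-\delta$, for all $t\ge0$ and all $\rho$ with $K<\infty$,
\[
|M|\le e^{\eps}\Big(\Gamma(Q,D,K,L)+2(K+L)\Big),\qquad\text{where}\quad
L=\ln\frac{2}{\delta\eps^2}+\il(\bar Q)+\il\Big(\frac{\bar V}{\eps\bar Q}\Big).
\]

(b) With no bound on the increments, the same statement holds for all $(t,\rho)$ with $K,V<\infty$, provided $V,Q,D$ are computed from the kernel $\frac23C_t(h,h')+\frac13\sum_{s\le t}\xi_s(h)\xi_s(h')$.
\end{thm}

Other bounds on the increments are handled by rescaling. By \eqref{eq:simple}, the leading term is at most about
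\[
\sqrt{2VK}+\sqrt{2Q\big(\ln(1/\delta)+\ln\ln Q+\ln\ln(V/Q)\big)}.
\]

\subsection{Discussion}

The natural point of comparison is the following.

\begin{thm}[Restatement of the LIL bound in Thm.~1 of \cite{B15}]\label{thm:old}
Suppose $|\xi_t(h)|\le e^2$. With probability at least $1-\delta$, for all $(t,\rho)$ such that $V$ exceeds a certain constant multiple of $K+\ln(4/\delta)$,
\[
|M|\le\sqrt{6(e-2)V\Big(2\ln\ln\frac{3(e-2)V}{|M|}+\ln\frac2\delta+K\Big)}.
\]
\end{thm}

Known methods already sharpen these constants and remove the initial time. Stitching \cite{HRMS21}, applied to the supermartingale bounds of Chugg, Wang and Ramdas \cite{CWR23}, gives a leading term arbitrarily close to
\begin{equation}\label{eq:bench}
\sqrt{2V\big(K+\ln\ln V+\ln(1/\delta)\big)}.
\end{equation}
We take \eqref{eq:bench} as the benchmark. Other refinements treat heavy tails \cite{HG23,RTS24}, use empirical log-wealth \cite{JJKO23}, replace KL by a smaller divergence \cite{KJWJO24}, or identify the slack in the change of measure \cite{B26}. We do not subsume all of these. However, their deviation bounds also charge $\ln(1/\delta)$ to an average or a worst case over individual hypotheses.

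Theorem~\ref{thm:main} is never worse than \eqref{eq:bench} to first order. Indeed, by \eqref{eq:max}, the last summand of $L$ adds only $O_\eps(\sqrt{\bar V})$ to $\Gamma$, and \eqref{eq:simple} handles the rest.

It can also be better by an unbounded factor. Take $N$ conditionally uncorrelated martingales with increments $\pm1$ and a uniform prior. Let $\rho$ be uniform on any half of them, chosen from the data. Then $V=t$, $Q=2t/N$ and $K=\ln2$, so our bound is $O(\sqrt t+\sqrt{tL/N}+L)$. This is $O(\sqrt t)$ as long as $L\le\min(N,\sqrt t)$. The earlier bounds are all at least of order $\sqrt{t\ln(1/\delta)}$.

The gain appears asymptotically too. Let $\delta$ and $\eps$ tend to zero through countable sets. Then almost surely, along every sequence of pairs $(t,\rho)$ with $K\le k$, $V\to\infty$ and $Q\il(\bar Q)=o(V)$,
\[
\limsup |M|/\sqrt V\le\sqrt{2k}.
\]
No iterated logarithm remains, whereas \eqref{eq:bench} diverges on this scale.

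We have not optimized the lower-order terms, so earlier bounds may be numerically smaller for small samples. The leading term cannot be improved, as the next result shows.

\begin{thm}[Optimality]\label{thm:lower}
Fix $\gamma\in(0,1)$. All families below have increments bounded by $1$, and limits are as $n\to\infty$.

(i) Let $r,\kappa,\sigma\ge0$ and $\delta_n=n^{-\sigma}/2$. There are a family and a prior such that for large $n$, with probability greater than $\delta_n$, some $(t,\rho)$ satisfies $\ln\ln Q\sim\ln n$, $D/Q\to r$, $K/\ln n\to\kappa$ and
\[
M\ge\gamma\,\Gamma\big(Q,D,K,\ \ln\ln Q+\ln(1/\delta_n)\big).
\]
If $\sigma=0$, this probability tends to $1$.

(ii) Let $\kappa>0$. There are families and priors, one for each $n$, such that with probability tending to $1$, some $(t,\rho)$ satisfies $\ln\ln Q\sim\ln n$, $\ln\ln(V/Q)\sim\kappa\ln n$, $VK\le2Q$ and
\[
M\ge\gamma\sqrt{2Q\big(\ln\ln Q+\ln\ln(V/Q)\big)}.
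\]
\end{thm}

In both parts $K+L$ is negligible next to $\sqrt Q$. Part (i) shows that $\Gamma$ is the right function for every ratio of the two variances, and for every balance of divergence, confidence and iterated logarithm. Part (ii) shows that the second iterated logarithm in $L$ is needed, with coefficient $1$.

\subsubsection{Proof Overview}

PAC-Bayes proofs usually build one supermartingale for each $h$, average under $\pi$, and change measure once using the following fact.

\begin{lem}[Donsker--Varadhan \cite{DV76}]\label{lem:dv}
For distributions $\rho,\nu$ and bounded measurable $f$, we have $\E_\rho[f]-\KL(\rho\|\nu)\le\ln\E_\nu[e^f]$.
\end{lem}

That route gives a variance term linear in $\rho$, while $Q$ is quadratic. We instead maximize a penalized deviation over $\rho$, and show that the exponential of the maximum is a supermartingale. The change of measure happens at every step, relative to a predictable maximizer.

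This maximizer is a regularized leader in the sense of online learning. The use of online algorithms to prove concentration is developed by Rakhlin and Sridharan \cite{RS17}, and for PAC-Bayes bounds by Lugosi and Neu \cite{LN23}. The latter also separate divergence from confidence, but their confidence term is governed by the online learner's predictions rather than by $\rho$.

\subsubsection{Choosing the Two Scale Parameters}

The usual argument has one scale parameter, which amounts to setting $\eta=\lambda$ in \eqref{eq:inf}. To see why there is room for two, draw $p$ hypotheses independently from $\rho$ and average their martingales. The expected variance becomes $Q+D/p$, and the divergence from $\pi^{\otimes p}$ is $pK$. An ordinary bound at scale $\lambda$ then has the shape of \eqref{eq:inf} with $\eta=\lambda/p$.

Product posteriors have been used for averaging classifiers \cite{LSM01} and majority votes \cite{LLMGU06}. For our purpose they have two defects: $p$ must be an integer, and the range term in Bernstein's inequality grows to order $pK$. The proof below avoids both.

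For suprema of sums of independent variables, a similar distinction between weak and strong variance is central to the inequalities of Talagrand \cite{T96} and Bousquet \cite{Bo02}. Here both variances are random and depend on the selected $\rho$, and there is no independence.

\section{Proof of Theorem \ref{thm:main}}

Fix $0<\eta\le\lambda$. We treat both parts of the theorem together by setting
\[
(a,b,\theta)=\Big(\frac{\lambda}{1+\lambda},\ \frac{\eta}{1+\eta},\ 0\Big)\ \text{ in case (a)},\qquad
(a,b,\theta)=\Big(\lambda,\ \eta,\ \frac13\Big)\ \text{ in case (b)}.
\]
The first ingredient is a deterministic change of measure with two scales.

\begin{lem}\label{lem:step}
Let $y:\cH\to\mathbb R$ be square-integrable under $\rho$ and $\nu$, with $|y|\le1$ in case (a). For $\mu\in\{\rho,\nu\}$ write $m_\mu=\E_\mu[y]$, $v_\mu=\Var_\mu(y)$ and $A(\mu)=\frac\lambda2m_\mu^2+\frac\eta2v_\mu$. Then
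\[
\exp\Big(a\Big[m_\rho-\theta A(\rho)-\frac{\KL(\rho\|\nu)}{b}\Big]\Big)\le1+a\big[m_\nu+(1-\theta)A(\nu)\big].
\]
\end{lem}

\begin{proof}
\emph{Case (a).} We use the standard estimate
\begin{equation}\label{eq:bern}
e^x\le1+x+\frac{x^2}{2(1-c/3)}\qquad(x\le c,\ 0\le c<3).
\end{equation}
Write $m=m_\nu$ and $v=v_\nu\le1-m^2$. Let $G=b^{-1}\ln\E_\nu[e^{by}]\le1$ and $R=G-m$. By Lemma~\ref{lem:dv}, the left side of the claim is at most $e^{aG}$.

Jensen's inequality gives $R\ge0$. Applying \eqref{eq:bern} to $b(y-m)$ with $c=b(1-m)$ gives
\[
R\le\beta v,\qquad\text{where}\quad\frac1\beta=\frac2\eta+2-\frac23(1-m).
\]
Next, \eqref{eq:bern} with $c=a$, followed by Cauchy--Schwarz, gives
\[
\frac{e^{aG}-1}{a}\le m+R+\frac{(m+R)^2}{2/\lambda+4/3}\le m+\frac\lambda2m^2+R+\frac34R^2.
\]
Since $\frac23(1-m)+\frac34(1-m^2)\le\frac{169}{108}<2$, we have $1/\beta-\frac34v\ge2/\eta$. Hence
\[
R+\frac34R^2\le\beta v\Big(1+\frac34\beta v\Big)\le\frac{v}{1/\beta-\frac34v}\le\frac\eta2v,
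\]
which proves this case.

\emph{Case (b).} We use Delyon's inequality \cite{D09},
\begin{equation}\label{eq:delyon}
e^{x-x^2/6}\le1+x+x^2/3\qquad(x\in\mathbb R).
\end{equation}
It holds because $\ln(1+x+x^2/3)-x+x^2/6$ vanishes at $0$ and has derivative $x^3/(9+9x+3x^2)$.

Put $p=\lambda/\eta\ge1$ and $\Delta=m_\rho-m_\nu$. If $\Delta=0$, the claim follows from \eqref{eq:delyon} at $x=\lambda m_\nu$, since variances and divergences are nonnegative.

Suppose $\Delta\ne0$. The two points $(m_\mu,\,m_\mu^2+v_\mu/p)$, $\mu\in\{\rho,\nu\}$, lie on or above the parabola $z\mapsto z^2$ and have different first coordinates. They therefore lie on a common chord of it. So there are laws $\rho',\nu'$ on a common two-point subset of $\mathbb R$, with means $m_\rho,m_\nu$ and variances $v_\rho/p,v_\nu/p$.

We compare divergences by an argument of Nishiyama and Sason \cite{NS20}. Let $f,g$ be densities of $\rho,\nu$ with respect to a common measure, and let $\mu_u=(1-u)\rho+u\nu$. Integrating in $u$ first shows that
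\[
\KL(\rho\|\nu)=\int_0^1uI_u\,du,\qquad I_u=\int\frac{(f-g)^2}{(1-u)f+ug}.
\]
Cauchy--Schwarz, applied to $\Delta=\int(y-\E_{\mu_u}[y])(f-g)$, gives
\[
I_u\ge\frac{\Delta^2}{\Var_{\mu_u}(y)}=\frac{\Delta^2}{(1-u)v_\rho+uv_\nu+u(1-u)\Delta^2}.
\]
On a two-point space this is an equality. As $p\ge1$, it follows that
\[
\KL(\rho'\|\nu')=\int_0^1\frac{p\,u\,\Delta^2\,du}{(1-u)v_\rho+uv_\nu+p\,u(1-u)\Delta^2}\le p\KL(\rho\|\nu).
\]
The left side of the claim is thus at most $\exp\big(\E_{\rho'}[\lambda z-\lambda^2z^2/6]-\KL(\rho'\|\nu')\big)$. By Lemma~\ref{lem:dv} and \eqref{eq:delyon}, this is at most $\E_{\nu'}[1+\lambda z+\lambda^2z^2/3]$, which equals the right side.
\end{proof}

We now iterate this inequality in time. Define the penalized deviation
\[
Z_t(\rho)=M-\frac\lambda2Q-\frac\eta2D-\frac Kb.
\]

\begin{lem}\label{lem:super}
Fix a horizon $T$. Let $\cC$ be the convex hull of finitely many distributions $\rho$, each having a bounded density with respect to $\pi$ and satisfying $\E_\rho\E[M_T(h)^2]<\infty$. Then $W_t=\max_{\rho\in\cC}e^{aZ_t(\rho)}$, for $0\le t\le T$, is a supermartingale with $W_0\le1$.
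\end{lem}

\begin{proof}
Clearly $Z_0\le0$. Let $m_t(\rho)$ and $A_t(\rho)$ be the quantities of Lemma~\ref{lem:step} for $y=\xi_t$, and let $\bar A_t(\rho)=\E_{t-1}[A_t(\rho)]$. In both cases,
\[
Z_t=\Phi_t+m_t-\theta A_t,\qquad\text{where}\quad\Phi_t=Z_{t-1}-(1-\theta)\bar A_t.
\]
Because $\eta\le\lambda$, the function
\[
A_t(\rho)=\frac{\lambda-\eta}{2}\big(\E_\rho[\xi_t]\big)^2+\frac\eta2\E_\rho[\xi_t^2]
\]
is convex in $\rho$, and so is $\bar A_t$. Hence $\Phi_t(\rho)+\KL(\rho\|\pi)/b$ is concave.

Parametrize $\cC$ by a finite-dimensional simplex of weights. The function $\Phi_t$ is $\cF_{t-1}$-measurable and continuous in the weights. By the measurable maximum theorem, it has an $\cF_{t-1}$-measurable maximizer $\nu$.

We claim the following Pythagorean inequality, of the kind in \cite{C75}:
\begin{equation}\label{eq:pyth}
\Phi_t(\rho)\le\Phi_t(\nu)-\KL(\rho\|\nu)/b\qquad(\rho\in\cC).
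\end{equation}
For $\rho_u=(1-u)\nu+u\rho$ with $0<u<1$, we have the identity
\[
\KL(\rho_u\|\pi)=(1-u)\big[\KL(\nu\|\pi)-\KL(\nu\|\rho_u)\big]+u\big[\KL(\rho\|\pi)-\KL(\rho\|\rho_u)\big].
\]
Together with the concavity above, it gives
\[
\Phi_t(\nu)\ge\Phi_t(\rho_u)\ge(1-u)\Phi_t(\nu)+u\Phi_t(\rho)+\frac ub\KL(\rho\|\rho_u).
\]
Rearrange, divide by $u$, and let $u\downarrow0$. Lower semicontinuity of $\KL$ yields \eqref{eq:pyth}.

Combining \eqref{eq:pyth} with Lemma~\ref{lem:step},
\[
W_t\le e^{a\Phi_t(\nu)}\Big(1+a\big[m_t(\nu)+(1-\theta)A_t(\nu)\big]\Big).
\]
The last factor is a polynomial, with integrable coefficients, in the bounded and $\cF_{t-1}$-measurable weights of $\nu$. We may therefore take conditional expectations with $\nu$ held fixed. Since $\E_{t-1}[m_t(\nu)]=0$,
\[
\E_{t-1}[W_t]\le e^{a\Phi_t(\nu)}\big(1+a(1-\theta)\bar A_t(\nu)\big)\le e^{aZ_{t-1}(\nu)}\le W_{t-1}.\qedhere
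\]
\end{proof}

\subsection{A PAC-Bayes Bernstein Inequality with Two Scales}

Lemma~\ref{lem:super} gives a bound for fixed scale parameters, which may be useful by itself.

\begin{thm}\label{thm:linear}
In either case of Theorem~\ref{thm:main}, fix $0<\eta\le\lambda$ and $\ell>0$. With probability at least $1-e^{-\ell}$, for all $(t,\rho)$ with $K,V<\infty$,
\[
M\le\frac{\lambda Q}{2}+\frac\ell\lambda+\frac{\eta D}{2}+\frac K\eta+K+\ell.
\]
In case (b), the final $K+\ell$ can be omitted.
\end{thm}

\begin{proof}
By the definitions of $a$ and $b$, we must show that $Z_t(\rho)\le\ell/a$ for all such $(t,\rho)$. It suffices to do this for $t\le T$ and then let $T\to\infty$.

Let $H_j=\{h:\E[M_T(h)^2]\le j\}$, so that $H_j\uparrow\cH$. Take a countable algebra $\mathcal A$ that contains these sets and generates the $\sigma$-algebra of $\cH$. Let $\mathcal D$ be the countable set of distributions whose $\pi$-density is proportional to a rational-valued $\mathcal A$-simple function vanishing outside some $H_j$.

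Ville's inequality states that a nonnegative supermartingale with $W_0\le1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. Apply it in Lemma~\ref{lem:super} to the convex hulls of finite sets increasing to $\mathcal D$. With probability at least $1-e^{-\ell}$, we obtain $Z_t(\rho)\le\ell/a$ for all $t\le T$ and $\rho\in\mathcal D$.

It remains to pass to general $\rho$. Put $\phi_t(h)=1+\sum_{s\le t}\big(\xi_s(h)^2+\E_{s-1}[\xi_s(h)^2]\big)$. Almost surely, $\int_{H_j}\phi_T\,d\pi<\infty$ for every $j$. Fix such an outcome, a time $t\le T$, and $\rho$ with $K,V<\infty$. Then $\E_\rho[\phi_t]<\infty$. Moreover $|M_t(h)|\le\sqrt{t\phi_t(h)}$, and either kernel is bounded in absolute value by $\sqrt{\phi_t(h)\phi_t(h')}$.

Let $f=d\rho/d\pi$ and $f_j=\min(f,j)\mathbf 1_{H_j}$. By dominated convergence, the values of $M,V,Q,K$ at the normalization of $f_j$ converge to their values at $\rho$. Each $f_j$ is in turn a $\pi$-a.e.\ limit of rational-valued $\mathcal A$-simple functions lying between $0$ and $j\mathbf 1_{H_j}$, and dominated convergence applies again. Thus $Z_t(\rho)\le\sup_{\mathcal D}Z_t$.
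\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We tune the scales by a weighted union bound over a geometric grid, as in stitching \cite{HRMS21}. The grid is indexed by $\lambda$ and by the ratio $\lambda/\eta$, which produces the two iterated logarithms.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For integers $i\ge0$, let
\[
w_i=\int_{i\eps}^{(i+1)\eps}\frac{du}{(u+e)\ln^2(u+e)}.
\]
These weights sum to $1$. The integrand is decreasing and $3+e<6$, so for $x\ge1$,
\begin{equation}\label{eq:weights}
i\eps\le2+\ln x\quad\Longrightarrow\quad\ln(1/w_i)\le\ln(1/\eps)+\il(x).
\end{equation}
For all $i,j\ge0$, apply Theorem~\ref{thm:linear} to the family and to its negative, with
\[
\lambda=e^{-i\eps},\qquad\eta=e^{-(i+j)\eps},\qquad\ell=\ell_{ij}:=\ln\frac{2}{\delta w_iw_j}.
\]
With probability at least $1-\delta$, all these bounds hold. Work on this event and fix $(t,\rho)$. Let $F(\lambda,\eta)$ be the expression minimized in \eqref{eq:inf}, and note that $L\ge1$.

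Start from any $0<\eta_0\le\lambda_0$ and modify the pair in four steps, each of which preserves $\eta\le\lambda$.
\begin{enumerate}
\item Replace each parameter by its minimum with $1$. This increases $F$ by at most $K+L$.
\item Replace $\lambda$ by $\max(\lambda,\bar Q^{-1/2})$. This does not increase $F$, since $\lambda Q/2+L/\lambda$ is decreasing on $(0,\bar Q^{-1/2}]$.
\item Replace $\eta$ by $\max\big(\eta,\ \eps\lambda\bar Q/(2\bar V)\big)$. As $D\le\bar V$ and $\lambda\le1$, this increases $F$ by at most
\[
\frac\eps2\cdot\frac{\lambda\bar Q}{2}\le\frac\eps2\max\Big(\frac{\lambda Q}{2},\frac L\lambda\Big)\le\frac\eps2F.
\]
\item Round $\ln\lambda$ and $\ln\eta$ to the nearest multiples of $\eps$, breaking ties upward. This multiplies $F$ by at most $e^{\eps/2}$.
\end{enumerate}
We arrive at a grid point with $F(\lambda,\eta)\le e^\eps\big(F(\lambda_0,\eta_0)+K+L\big)$. Its indices satisfy
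\[
i\eps\le\frac12\ln\bar Q+\frac\eps2,\qquad j\eps\le\ln\frac{2\bar V}{\eps\bar Q}+\eps.
\]
By \eqref{eq:weights}, $\ell_{ij}\le L$. Therefore
\[
|M|\le F(\lambda,\eta)+K+L\le e^\eps\big(F(\lambda_0,\eta_0)+2(K+L)\big).
\]
Taking the infimum over $(\lambda_0,\eta_0)$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Both constructions select the best of many random walks at the best of many times. The next lemma adapts the classical block argument for the lower half of the LIL.

\begin{lem}\label{lem:walks}
Fix $\gamma_1\in(0,1)$ and $k,\sigma\ge0$. There is an integer $B\ge2$ with the following property. Take $N=\lceil n^k\rceil$ independent simple random walks $S(i)$ and any positive integers $c_i$, and put $x=(1+k+\sigma)\ln n$. Let $E_n$ be the event that
\[
S_t(i)\ge\gamma_1\sqrt{2tx}\quad\text{for some $i$ and some $t=c_iB^m$ with integer $m\in(n,2n]$.}
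\]
Then $P(E_n)\to1$ if $\sigma=0$, and $n^\sigma P(E_n)\to\infty$ if $\sigma>0$, uniformly in the $c_i$.
\end{lem}

\begin{proof}
Choose $\zeta\in(\gamma_1,1)$, and then $B$ with $\zeta\sqrt{1-1/B}-\sqrt{2/B}\ge\gamma_1$. The $nN$ increments $S_t(i)-S_{t/B}(i)$ are independent, and each has at least $B^n$ steps.

Recall that $P(S_t\ge z\sqrt t)$ is asymptotic to the standard normal tail at $z$ whenever $z\to\infty$ and $z^3/\sqrt t\to0$ \cite[Section VII.6]{F68}. So for large $n$, each increment exceeds $\zeta\sqrt{2t(1-1/B)x}$ with probability at least $e^{-\zeta x}$. By Hoeffding's inequality, each $S_{t/B}(i)$ is below $-\sqrt{4tx/B}$ with probability at most $e^{-2x}$.

The event $E_n$ occurs if some event of the first kind occurs and none of the second kind does. Since $n^{-\sigma}e^x\le nN\le2n^{-\sigma}e^x$,
\[
P(E_n)\ge1-\exp\big(-n^{-\sigma}e^{(1-\zeta)x}\big)-2n^{-\sigma}e^{-x}.
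\]
Both claims follow.
\end{proof}

Formula \eqref{eq:max} suggests the first construction. We spend part of the divergence on selecting a cluster of hypotheses, and the rest on tilting within it. This two-level structure resembles Derrida's generalized random energy model \cite{De85}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $\gamma_1\in(\gamma,1)$.

\emph{Part (i).} By \eqref{eq:max}, there is $k\in[0,\kappa]$ with
\[
\Gamma(1,r,\kappa,1+\sigma)=\sqrt{2(1+\sigma+k)}+\sqrt{2r(\kappa-k)}.
\]
Let $\cH=\mathbb N\times\{-1,1\}^{\mathbb N}$. Under $\pi$, the first coordinate $i\ge1$ has mass proportional to $1/(i\ln^2(i+1))$, and the second coordinate $z$ is an independent sequence of fair signs. Let $X_t(i)$ and $Y_t$ be independent fair signs, revealed at time $t$. With $\alpha=1/(1+\sqrt r)$, define
\[
\xi_t(i,z)=\alpha\big(X_t(i)+\sqrt r\,z_tY_t\big).
\]

Apply Lemma~\ref{lem:walks} with $c_i=1$ to the walks $S_t(i)=\sum_{s\le t}X_s(i)$, $N<i\le2N$. On $E_n$, take a pair $(i,t)$ that witnesses the event. Put $u=\sqrt{2(\kappa-k)(\ln n)/t}$, which tends to $0$ because $t>B^n$. Let $\rho$ fix the first coordinate at $i$ and make the $z_s$ independent, with mean $uY_s$ for $s\le t$ and mean $0$ afterwards.

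Since $C_t((i,z),(i,z'))=\alpha^2\sum_{s\le t}(1+rz_sz_s')$, we have
\[
Q=\alpha^2t(1+ru^2),\qquad D=\alpha^2t\,r(1-u^2).
\]
Thus $D/Q\to r$, and $\ln\ln Q\sim\ln n$ because $B^n<t\le B^{2n}$. The divergence is
\[
K=(k+o(1))\ln n+(1+o(1))\frac{tu^2}{2}=(\kappa+o(1))\ln n.
\]
Finally,
\[
M=\alpha\big(S_t(i)+\sqrt r\,ut\big)\ge\gamma_1\,\alpha\sqrt{t\ln n}\;\Gamma(1,r,\kappa,1+\sigma).
\]
By \eqref{eq:max}, $\Gamma$ is continuous, and homogeneous of degree $1/2$ in each of the pairs $(Q,D)$ and $(K,L)$. The right side is therefore $(\gamma_1+o(1))\,\Gamma(Q,D,K,\ln\ln Q+\ln(1/\delta_n))$. Lemma~\ref{lem:walks} supplies the required probability.

\emph{Part (ii).} Let $N=\lceil n^\kappa\rceil$, and take $B$ from Lemma~\ref{lem:walks} with $k=\kappa$ and $\sigma=0$. Let $\cH=\{0\}\cup\{N+1,\dots,2N\}$. Put $\pi(i)=2^{-i}$ for $i\ne0$, and place the remaining mass, which is at least $1/2$, at $0$.

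Set $M_t(0)=0$ for all $t$. Divide time into consecutive blocks labelled $i=2N,2N-1,\dots,N+1$, where block $i$ has length $4^iB^{2n}$. During block $i$, martingale $i$ performs a fresh simple random walk $S(i)$ and all others stay constant. After the last block, nothing moves.

Form $\rho_i$ from $\pi$ by moving the mass of $\{j:j>i\}$, which is less than $2^{-i}$, to $0$. Then
\[
K=\rho_i(0)\ln\frac{\rho_i(0)}{\pi(0)}\le2^{1-i}.
\]
After $s$ steps of block $i$, martingale $i$ is the only one in the support of $\rho_i$ that has moved. Hence
\[
M=2^{-i}S_s(i),\qquad Q=4^{-i}s,\qquad V=2^iQ,\qquad VK\le2Q.
\]
Apply Lemma~\ref{lem:walks} with $c_i=4^i$. With probability tending to $1$, some $i$ and some $s=4^iB^m$ with $n<m\le2n$ give $M\ge\gamma_1\sqrt{2Q(1+\kappa)\ln n}$. There $Q=B^m$ and $V/Q=2^i$. So $\ln\ln Q\sim\ln n$ and $\ln\ln(V/Q)\sim\kappa\ln n$, and the claim follows.
\end{proof}

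\end{document}
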